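\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}

\title{Exact network targets for Hamiltonian networks\\ based on high-order symplectic integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hamiltonian network (HNet) fits one step of an integrator to samples of a phase flow, and its network target is a Hamiltonian for which the fit is exact. Zhu, Jin and Tang showed that symplectic integrators have network targets as formal power series. Actual targets were later obtained for the symplectic Euler method and the midpoint rule. We prove that they exist at every order. If one weight of a symplectic partitioned Runge--Kutta method dominates the others, then for every Hamiltonian with bounded Hessian and every small step $h$ there is an exact target on the whole phase space. For smooth systems it has at least $c/h$ derivatives, and the formal series is its asymptotic expansion. We construct such methods of arbitrary order. Without dominance, methods with distinct nodes and non-zero weights still have smooth targets near each non-equilibrium point of an analytic system. These results are sharp in two senses. No method of order three or more can guarantee more than $C/h$ derivatives, and the methods with a dominant weight form exactly the interior of the set of methods having global targets with uniformly bounded Hessians. For the St\"ormer--Verlet method and all Gauss methods with at least two stages, such targets already fail to exist for the pendulum.
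\end{abstract}

\section{Introduction}
Neural networks are now a common tool for identifying a dynamical system from observed states. Since the observations are discrete in time, an integrator enters the loss function, and it affects what the network learns. For conservative dynamics the model is the Hamiltonian system
\begin{equation}\label{eq:ham}
\dot y=f(y)=J^{-1}\nabla H(y),\qquad y=(p,q)\in\R^{2d},\qquad J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix},
\end{equation}
whose flow $\phi_t$ is symplectic, that is, $(\phi_t')^TJ\phi_t'=J$. An HNet \cite{greydanus} looks for a function $K$ such that one step of the integrator, applied to $J^{-1}\nabla K$, reproduces the data $(y,\phi_h(y))$. The benefit of symplectic integrators in this task was observed in \cite{chen}.

Zhu, Jin and Tang \cite{zjt} explained this benefit through the \emph{network target}, a function with zero loss on all training data. For an integrator $\Phi_h$ they consider the inverse modified equation, the unique formal series
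\begin{equation}\label{eq:imde}
f_h=f_1+hf_2+h^2f_3+\cdots\qquad\text{with}\qquad \Phi_h(f_h,\cdot)=\phi_h .
\end{equation}
Here $f_1=f$, and $f_2=\dots=f_n=0$ for a method of order $n$ \cite[Theorem 1]{zjt}. Their main result \cite[Theorem 2]{zjt} states that, if $\Phi_h$ is symplectic and $H$ is smooth on $\R^{2d}$ or on a ball, then $f_j=J^{-1}\nabla H_j$ with smooth functions $H_j$. The same series occurs in the modifying integrators of Chartier, Hairer and Vilmart \cite{chv}. The analysis is formal, so it does not provide a function with zero loss at any $h>0$.

Later work has gone in two directions. For analytic systems, \cite{zjzt1,zjzt2} bound the distance from the learned field to a truncation of \eqref{eq:imde} by the loss plus a sub-exponentially small term. This leaves open whether the loss can vanish. Exact targets were obtained by Offen and Ober-Bl\"obaum \cite{oo} and by David and M\'ehats \cite{dm}, and recently with analytic bounds by Hu, Mart\'in de Diego, Ortega and Vaquero \cite{hu}. These three papers treat the symplectic Euler method and the implicit midpoint rule, where $K$ is evaluated at a single point and $hK$ is a classical generating function of $\phi_h$. To our knowledge, neither existence nor non-existence of exact targets has been established for a symplectic Runge--Kutta method of order above two. In that case $K$ is evaluated at several points, which themselves depend on $K$.

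We study the following class of integrators.
\begin{definition}
A \emph{symplectic method} is a partitioned Runge--Kutta method
\begin{equation}\label{eq:rk}
Y_i=y+h\sum_{j=1}^sA_{ij}k(Y_j),\qquad \Phi_h(k,y)=y+h\sum_{i=1}^sb_ik(Y_i)
\end{equation}
for $\dot y=k(y)$, where $A_{ij}=\operatorname{diag}(a_{ij}I_d,\hat a_{ij}I_d)$ and the real coefficients satisfy
\begin{equation}\label{eq:symp}
\sum_ib_i=1,\qquad b_i\hat a_{ij}+b_ja_{ji}=b_ib_j .
\end{equation}
It has a \emph{dominant weight} if $|b_1|>\sum_{i\ge2}|b_i|$ after a renumbering of the stages.
\end{definition}
Condition \eqref{eq:symp} is the usual symplecticity condition \cite[Section VI.4]{hlw}, and $\hat a_{ij}=a_{ij}$ gives the symplectic Runge--Kutta methods. The two one-stage methods above trivially have a dominant weight.

We replace the formal theorem of \cite{zjt} by exact statements. A dominant weight gives a global network target (Theorem~\ref{thm:global}), and this is compatible with any order (Theorem~\ref{thm:order}). Local targets exist for a much larger class, including the Gauss methods (Theorem~\ref{thm:local}). On the other hand, symplecticity alone does not give global targets with bounded Hessians (Theorem~\ref{thm:pend}), and dominance is precisely the condition under which their existence survives perturbation of the coefficients (Corollary~\ref{cor:int}). Finally, the smoothness obtained in Theorem~\ref{thm:global} is optimal for every method of order at least three (Theorem~\ref{thm:smooth}).

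Section~\ref{sec:ex} contains the existence results and Section~\ref{sec:non} the non-existence results. The last section gives conclusions and the questions that remain.

\section{Exact network targets}\label{sec:ex}
\subsection{Target equation}
We use Euclidean norms and the induced operator norms, and $\B_\rho$ is the open ball of radius $\rho$ about the origin. Put
\[
\alpha=\max\Big\{1,\max_i\sum_j\|A_{ij}\|\Big\},\quad \beta=\sum_i|b_i|,\quad
G_h(k)=\sum_ib_i\,k\circ Y_i,\quad F_h=\frac{\phi_h-\id}{h}.
\]
The loss of an HNet $K$ is an average of a power of $|G_h(J^{-1}\nabla K)-F_h|$ over the data points.
\begin{definition}
A \emph{network target on} $\mathcal D\subseteq\R^{2d}$ is a function $K\in C^1(\R^{2d})$ such that $h\alpha\Lip\nabla K\le1/4$ and $G_h(J^{-1}\nabla K)=F_h$ at every point of $\mathcal D$.
\end{definition}
The Lipschitz bound is the usual restriction that makes the implicit step well defined. Given a Lipschitz map $F$, and assuming $b_1\ne0$, we solve $G_h(k)=F$ for its first term. Define
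\begin{equation}\label{eq:T}
(Tk)\circ Y_1=\frac1{b_1}\Big(F-\sum_{i\ge2}b_i\,k\circ Y_i\Big),\qquad \theta=\frac{1}{|b_1|}\sum_{i\ge2}|b_i|,
\end{equation}
where the $Y_i$ are the stage maps of $k$. Then $G_h(k)(y)=F(y)$ if and only if $Tk=k$ at $Y_1(y)$. Isolating a leading term is a familiar device for iterative functional equations; see \cite{bm} for linear ones.

\begin{lemma}\label{lem:basic}
Let $k,\tilde k$ be $M$-Lipschitz vector fields on $\R^{2d}$ with $h\alpha M\le1/4$, and set $\eps=h\alpha M/(1-h\alpha M)\le1/3$. Their stage maps $Y_i,\tilde Y_i$ are uniquely defined. With $u=k-\tilde k$ and $U(y)=\max_i|u(Y_i(y))|$, the following hold.
\begin{enumerate}[(i)]
\item $\Lip(Y_i-\id)\le\eps$ and $|k\circ Y_i-k|\le\eps|k|$. Each $Y_i$ is a bi-Lipschitz homeomorphism of $\R^{2d}$, and a diffeomorphism if $k$ is smooth.
\item $|G_h(k)-G_h(\tilde k)-\sum_ib_i\,u\circ Y_i|\le\beta\eps U$.
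\item If $\Lip T\tilde k\le M$, then $|(Tk-T\tilde k)\circ Y_1|\le\theta\max_{i\ge2}|u\circ Y_i|+(1+\theta)\eps U$.
\item With $\Omega=(k')^TJ+Jk'$ and $\Phi=\Phi_h(k,\cdot)$, almost everywhere
\begin{equation}\label{eq:omega}
(\Phi')^TJ\Phi'-J=h\sum_ib_i\,(Y_i')^T(\Omega\circ Y_i)\,Y_i' .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The stage equations are a contraction with constant $h\alpha M$. Hence $\Lip Y_i\le1+\eps$ and $\Lip(Y_i-\id)\le\eps$, which gives invertibility. Smoothness follows from the implicit function theorem. Moreover,
\begin{align*}
\max_i|Y_i-y|&\le h\alpha\big(|k(y)|+M\max_i|Y_i-y|\big),\\
\max_i|Y_i-\tilde Y_i|&\le h\alpha\big(U+M\max_i|Y_i-\tilde Y_i|\big).
\end{align*}
The first inequality completes (i). The second gives $M|Y_i-\tilde Y_i|\le\eps U$, so
\[
|k\circ Y_i-\tilde k\circ\tilde Y_i-u\circ Y_i|\le\eps U .
\]
This proves (ii). It also bounds $|Tk\circ Y_1-T\tilde k\circ\tilde Y_1|$ by $\theta(\max_{i\ge2}|u\circ Y_i|+\eps U)$. Adding $|T\tilde k\circ\tilde Y_1-T\tilde k\circ Y_1|\le\eps U$ proves (iii).

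Part (iv) is the classical computation behind \eqref{eq:symp}. Bi-Lipschitz maps preserve null sets, so $P_i:=(k\circ Y_i)'=k'(Y_i)Y_i'$ almost everywhere. Expand the left side of \eqref{eq:omega} using $\Phi'=I+h\sum b_iP_i$, and insert $I=Y_i'-h\sum_jA_{ij}P_j$ in the terms linear in $h$. The result is the right side plus
\[
h^2\sum_{i,j}P_j^T\big(b_ib_jJ-b_iA_{ij}^TJ-b_jJA_{ji}\big)P_i ,
\]
which vanishes by \eqref{eq:symp}.
\end{proof}

\subsection{Dominant weight}
\begin{theorem}\label{thm:global}
For a symplectic method with a dominant weight there are $c,C,\delta>0$, depending only on its coefficients, with the following property. Let $H\in C^2(\R^{2d})$, $\|\nabla^2H\|\le L$ and $0<hL\le c$.
\begin{enumerate}[(a)]
\item There is a network target $K_h$ on $\R^{2d}$ with $\Lip\nabla K_h\le CL$. Up to an additive constant, it is the only one with $h\alpha\Lip\nabla K\le\delta$.
\end{enumerate}
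Suppose further that $H$ is smooth and each of its derivatives of order at least two is bounded.
\begin{enumerate}[(a)]\setcounter{enumi}{1}
\item If $r\ge2$ and $rhL\le c$, then $K_h\in C^r$. Its derivatives of orders $2,\dots,r$ are bounded independently of such $h$.
\item For all $N$, $r$ and $\rho$, as $h\to0$,
\[
\Big\|\nabla K_h-\sum_{j=1}^Nh^{j-1}\nabla H_j\Big\|_{C^r(\B_\rho)}=O(h^N).
\]
In particular $\nabla K_h-\nabla H=O(h^n)$ on bounded sets for a method of order $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Dominance gives $\theta<1$ and $|b_1|>1/2$. Let $\vartheta=(1+\theta)/2$, and choose $\eps_0\in(0,1/3]$ with $(\theta+2\eps_0)e^{6\eps_0}\le\vartheta$. Then
\begin{equation}\label{eq:eps}
(\theta+2\eps)\Big(\frac{1+\eps}{1-\eps}\Big)^{r+1}\le\vartheta<1\qquad\text{if } r\ge1,\ r\eps\le\eps_0 .
\end{equation}
Set $\delta=\eps_0/(1+\eps_0)$ and $M_0=6L/(1-\vartheta)$. Take $c\le1$ so small that $rhL\le c$ implies $rh\alpha M_0\le\delta$. For $M=M_0$ the latter inequality gives $r\eps\le\eps_0$. We use \eqref{eq:T} with $F=F_h$, for which $\Lip F\le(e^{hL}-1)/h\le2L$.

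\emph{Existence and uniqueness of the field.} Let $M_0\le M\le\delta/(h\alpha)$, so that $\eps\le\eps_0$. Let $w(y)=R+|y|$, where $R>0$ and $|F(0)|\le2LR$. Then $|F|\le2Lw$. The set
\[
X=\{k:\ \Lip k\le M,\ |k|\le Mw\}
\]
is complete for the distance $\sup|k-\tilde k|/w$. For $k\in X$ the stage equations give $|Y_i(y)-y|\le\eps w(y)$, and thus
\begin{equation}\label{eq:w}
(1-\eps)w\le w\circ Y_i\le(1+\eps)w .
\end{equation}
By \eqref{eq:T}, both $\Lip Tk$ and $\sup|Tk|/w$ are at most
\[
\frac{4L+\theta(1+\eps)M}{1-\eps}\le6L+\vartheta M\le M .
\]
So $T$ maps $X$ into itself. By Lemma~\ref{lem:basic}(iii) and \eqref{eq:w}, it contracts distances by the factor $(\theta+2\eps)(1+\eps)/(1-\eps)\le\vartheta$. The choice $M=M_0$ gives a solution $k$ of $G_h(k)=F_h$ with $\Lip k\le M_0$. Any two solutions with Lipschitz constant at most $M=\delta/(h\alpha)$ lie in $X$ for large $R$, so they coincide. From now on $M=M_0$.

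\emph{The field is Hamiltonian.} Since $\Phi_h(k,\cdot)=\phi_h$ is symplectic, the left side of \eqref{eq:omega} vanishes. Solving for the term $i=1$ and using \eqref{eq:eps}, we get
\[
\|\Omega\|_{L^\infty}\le\theta\Big(\frac{1+\eps}{1-\eps}\Big)^2\|\Omega\|_{L^\infty}\le\vartheta\|\Omega\|_{L^\infty}<\infty .
\]
Hence $\Omega=0$, that is, $Jk'$ is symmetric almost everywhere. The Poincar\'e lemma, applied to mollifications of $Jk$, gives $Jk=\nabla K_h$. This proves (a).

\emph{Smoothness.} The iterates $k_n=T^n0$ are smooth and converge locally uniformly to $k$. Write $N_m(k)=\sup\|D^mk\|$. We show by induction on $m\le r$ that $N_m(k_n)$ and the $m$-th derivatives of the stage maps of $k_n$ are bounded independently of $n$ and $h$. The case $m=1$ is known. Let $m\ge2$, and let $C_m$ denote constants independent of $n$ and $h$.

By the variational equations, $F_h=\int_0^1f\circ\phi_{th}\,dt$ satisfies $N_m(F_h)\le C_m$. For $g=k_n$ or $k_{n+1}$ and a stage map $Y_i$ of $k_n$, the chain rule and the induction hypothesis give
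\begin{equation}\label{eq:faa}
\big\|D^m(g\circ Y_i)-D^mg(Y_i)[Y_i',\dots,Y_i']-g'(Y_i)D^mY_i\big\|\le C_m .
\end{equation}
At any point, $Z=\max_i\|D^mY_i\|$ therefore satisfies $Z\le h\alpha((1+\eps)^mN_m(k_n)+MZ+C_m)$. Hence
\[
MZ\le\eps(1+\eps)^mN_m(k_n)+C_m,\qquad \|D^m(k_n\circ Y_i)\|\le(1+\eps)^{m+1}N_m(k_n)+C_m .
\]
Differentiating \eqref{eq:T} $m$ times and using \eqref{eq:faa} for $g=k_{n+1}$ yields
\[
(1-\eps)^mN_m(k_{n+1})\le(\theta+2\eps)(1+\eps)^mN_m(k_n)+C_m .
\]
By \eqref{eq:eps}, $N_m(k_{n+1})\le\vartheta N_m(k_n)+C_m$. As $k_0=0$, this completes the induction. The Arzel\`a--Ascoli theorem gives $k\in C^{r-1}$ with the same bounds, which is (b).

\emph{Expansion.} Let $\tilde k$ be $\sum_{j\le N}h^{j-1}f_j$ multiplied by a fixed compactly supported cutoff equal to $1$ on $\B_{\rho+2}$. Its Lipschitz constant is bounded as $h\to0$. By \eqref{eq:imde} and Taylor's theorem, $G_h(\tilde k)-F_h=O(h^N)$ on $\B_{\rho+1}$. For small $h$, Lemma~\ref{lem:basic}(ii) then gives $|u\circ Y_1|\le O(h^N)+\vartheta U$ on that ball.

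Since $R$ can be chosen independent of $h$, on bounded sets we have $u=O(1)$, $Y_i-\id=O(h)$ and $Y_1^{-1}-\id=O(h)$. Thus $\eta(t)=\sup_{\B_t}|u|$ satisfies, for some $C_1$,
\[
\eta(t)\le C_1h^N+\vartheta\,\eta(t+C_1h)\qquad\text{if } t+C_1h\le\rho+1 .
\]
Iterating $\lfloor1/(C_1h)\rfloor$ times gives $\eta(\rho)=O(h^N)$, which is (c) for $r=0$. For general $r$, use this with $2N$ in place of $N$, and interpolate with the uniform $C^{2r}$ bound supplied by (b).
\end{proof}

The constants in (a) do not depend on the dimension. For data in a compact set, the global bounds on $H$ are no restriction: cutting off $H$ outside a neighbourhood of the set does not change the data for small $h$.

\begin{example}
The three-stage Lobatto IIIA--IIIB pair is symplectic, has order four, and has weights $1/6,\,2/3,\,1/6$ \cite[Sections II.2 and VI.4]{hlw}. Theorem~\ref{thm:global} gives it an exact target for the pendulum on the whole plane, and for the Kepler problem on any compact set without collisions.
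\end{example}

\subsection{Methods of arbitrary order}
The next construction applies the idea of Richardson extrapolation to the midpoint generating function of a Gauss method. Extrapolation is used in \cite{hu} to combine Hamiltonians learned separately at several step sizes. Here it produces a single symplectic integrator.

\begin{theorem}\label{thm:order}
For every $m\ge1$ there is a symmetric symplectic Runge--Kutta method of order at least $2m$, with $m^2-m+1$ stages and a dominant weight.
\end{theorem}
\begin{proof}
For a vector $b$ and a skew-symmetric matrix $S$, define for small $h$
\[
\Psi_{b,S}(h,x)=\sum_ib_ik(X_i),\qquad X_i=x+h\sum_jS_{ij}b_jk(X_j).
\]
If $\sum b_i=1$, the Runge--Kutta method $a_{ij}=b_j(\frac12+S_{ij})$ satisfies \eqref{eq:symp}, and its step $y\mapsto\bar y$ is determined by
\begin{equation}\label{eq:mid}
\bar y=y+h\Psi_{b,S}\big(h,\tfrac12(y+\bar y)\big).
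\end{equation}
Conversely, every symplectic Runge--Kutta method with non-zero weights has this form, with $S_{ij}=a_{ij}/b_j-\frac12$. By \eqref{eq:mid}, the method is symmetric exactly when $\Psi_{b,S}$ is even in $h$. The direct sum of two pairs $(b,S)$ gives the sum of their functions. For $\mu\ne0$, the pair $(\mu b,\lambda S/\mu)$ gives $\mu\Psi_{b,S}(\lambda h,x)$.

Let $(b,S)$ be the pair of the $m$-stage Gauss method, which is symmetric and symplectic, has positive weights and has order $2m$ \cite{hlw}. Write $\Psi=\Psi_{b,S}$. For $\Lambda>1$ and $0\le l<m$ let
\[
\mu_l=\prod_{0\le j<m,\ j\ne l}\frac{\Lambda^{-2}-j^2}{l^2-j^2}\ne0 .
\]
By Lagrange interpolation, $\sum_l\mu_lP(l\Lambda)=P(1)$ for every even polynomial $P$ of degree less than $2m$. In particular $\sum\mu_l=1$.

Take the direct sum of the one-stage pair $(\mu_0,0)$ and the pairs $(\mu_lb,\,l\Lambda S/\mu_l)$ for $1\le l<m$. Since $\Psi(0,x)=k(x)$, its function is
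\[
\sum_{l=0}^{m-1}\mu_l\Psi(l\Lambda h,x)=\Psi(h,x)+O(h^{2m}),
\]
which is even in $h$. By \eqref{eq:mid}, the new step differs from the Gauss step by $O(h^{2m+1})$. As $\Lambda\to\infty$, the first weight $\mu_0$ tends to $1$, while the absolute values of the other weights sum to $\sum_{l\ge1}|\mu_l|\to0$.
\end{proof}

\begin{example}
For $m=2$ and $\Lambda=\sqrt3$ we obtain the fourth-order method
\[
\begin{array}{c|ccc}
0&1/12&1/3&-5/12\\
1/2&1/12&1/3&1/12\\
1&7/12&1/3&1/12\\\hline
&1/6&2/3&1/6
\end{array}
\]
\end{example}

\subsection{Local targets}
Away from equilibria one stage lies ahead of the others. In a norm with an exponential weight, this stage is dominant whatever the size of its coefficient.

\begin{theorem}\label{thm:local}
Let $H$ be real analytic near $y_*$. Consider a symplectic method with non-zero weights such that the vectors $v_i=\sum_jA_{ij}f(y_*)$ are pairwise distinct. Then there are a neighbourhood $\mathcal D$ of $y_*$ and $\gamma,\gamma'>0$ such that, for all small $h$, there is a $C^\infty$ network target $K_h$ on $\mathcal D$. Its Hessian is bounded independently of $h$, and
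\[
\sup_{\mathcal D}\Big|\nabla K_h-\sum_{1\le j\le\gamma/h}h^{j-1}\nabla H_j\Big|\le e^{-\gamma'/h}.
\]
\end{theorem}
For a Runge--Kutta method with distinct nodes, such as a Gauss method, the condition on the $v_i$ holds whenever $\nabla H(y_*)\ne0$.
\begin{proof}
Let $y_*=0$. Choose a linear form $\ell$ of norm one, a number $g>0$ and a numbering of the stages such that $\ell(v_1)-\ell(v_i)\ge2g$ for $i\ge2$. Fix a smooth cutoff $\chi$ equal to $1$ on $\B_1$ and supported in $\B_2$.

\emph{Step 1: truncation.} We adapt the optimal truncation of backward error analysis \cite{bg,hl}. In this step balls and step sizes are complex. Choose $\rho_0$ and $m$ such that $F_z(y)$ is holomorphic and bounded by $m$ for $y\in\B_{4\rho_0}$ and small $|z|$.

There is $\kappa>0$ with the following property. If $k$ is holomorphic, $|k|\le4m$ on $\B_{t+\sigma}$ and $|z|\le\kappa\sigma$, then $G_z(k)$ is holomorphic and $|G_z(k)-k|\le m$ on $\B_t$. Indeed, $\|k'\|\le8m/\sigma$ on $\B_{t+\sigma/2}$. For small $\kappa$ the stage equations are thus a contraction within distance $\sigma/2$ of $y$, and $|G_z(k)-k|\le32m^2\alpha\beta\kappa$. We also take $\kappa$ so small that the bound on $F_z$ holds for $|z|\le\kappa\rho_0$.

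Fix $n\ge1$ and $\sigma=\rho_0/n$. Put $k_0=f$ and $k_{j+1}=F_z-(G_z(k_j)-k_j)$. For $j\le n$, the field $k_j$ is holomorphic in $(z,y)$ and bounded by $2m$ for $|z|\le\kappa\sigma$ and $y\in\B_{4\rho_0-j\sigma}$. Each iteration fixes one more Taylor coefficient in $z$, so $k_j$ agrees with \eqref{eq:imde} through $z^j$. Cauchy's estimate gives
\begin{equation}\label{eq:gevrey}
|f_{n+1}|\le2m\Big(\frac n{\kappa\rho_0}\Big)^n\qquad\text{on }\B_{3\rho_0}.
\end{equation}
For $|z|\le\kappa\rho_0/(2N)$ the sum $f^N_z=\sum_{j\le N}z^{j-1}f_j$ is therefore bounded by $4m$. So $G_z(f_z^N)-F_z$ is bounded by $6m$ on $\B_{2\rho_0}$, and it vanishes to order $N$ at $z=0$. Set $\gamma=\kappa\rho_0/(2e)$ and $N=\lfloor\gamma/h\rfloor$. The Schwarz lemma and \eqref{eq:gevrey} give
\begin{equation}\label{eq:trunc}
G_h(f_h^N)-F_h=O(e^{-\gamma/h}),\qquad f_h^N-f=O(h)\qquad\text{on }\B_{2\rho_0}.
\end{equation}
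The same estimates hold for each derivative on smaller balls.

\emph{Step 2: localization.} We return to real variables. By \cite[Theorem 2]{zjt}, $f_h^N=J^{-1}\nabla H^N$, and we normalize $H^N(0)=0$. Let $k^0$ be the Hamiltonian field of
\[
\nabla H(0)\cdot y+\chi(y/\rho_1)\big(H^N(y)-\nabla H(0)\cdot y\big),\qquad \rho_1\le\rho_0.
\]
Then $k^0=f_h^N$ on $\B_{\rho_1}$, and $\sup|k^0-f(0)|=O(\rho_1+h)$ uniformly in $\rho_1$. Fix $\rho_1$ so small that, for small $h$, the stage maps of any field $k$ with $\sup|k-k^0|\le h$ satisfy
\begin{equation}\label{eq:gap}
\ell(Y_1(y))-\ell(Y_i(y))\ge gh\qquad(i\ge2,\ y\in\R^{2d}).
\end{equation}
This is possible because $|Y_i-y-hv_i|\le h\alpha\sup|k-f(0)|$.

Each derivative of $k^0$ is bounded uniformly in $h$, and $\Phi^0=\Phi_h(k^0,\cdot)$ is a symplectic diffeomorphism. By \eqref{eq:trunc}, the symplectic map $\Theta=(\Phi^0)^{-1}\circ\phi_h$ is $O(e^{-\gamma/h})$-close to the identity in each $C^r(\B_{\rho_1/2})$. It therefore has a midpoint generating function \cite[Lemma VI.5.3]{hlw}:
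\[
\Theta(y)-y=J^{-1}\nabla S\big(\tfrac12(y+\Theta(y))\big),\qquad S(0)=0,
\]
where $S=O(e^{-\gamma/h})$ in each $C^r(\B_{\rho_1/4})$.

Let $\rho<\rho_1/8$, to be fixed below. The function $\chi(\cdot/\rho)S$ generates a global symplectic map $\tilde\Theta$, equal to $\Theta$ on $\B_{\rho/2}$ and to the identity outside $\B_{2\rho}$. Put $F=(\Phi^0\circ\tilde\Theta-\id)/h$. Then $\id+hF$ is smooth and symplectic, and $F=F_h$ on $\B_{\rho/2}$. The residual $\Delta=F-G_h(k^0)$ vanishes outside $\B_{2\rho}$, and for fixed $\rho$ its $C^1$ norm is $O(h^{-1}e^{-\gamma/h})$. We use this $F$ in \eqref{eq:T}.

\emph{Step 3: removing the residual.} Write $[u]=|u|+\|u'\|$, a function of the point, and put
\[
W(x)=h\exp\frac{\ell(x)-2\rho}{h\sqrt\rho}.
\]
Let $\mathcal U$ be the set of smooth fields $u$ that vanish outside the slab $-3\rho\le\ell\le2\rho$ and satisfy $[u]\le W$. Such fields have $[u]\le h$. By \eqref{eq:gap}, the stage maps of $k=k^0+u$ satisfy
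\begin{equation}\label{eq:Wgap}
W\circ Y_i\le e^{-g/\sqrt\rho}\,W\circ Y_1\qquad(i\ge2).
\end{equation}
Below, $C$ is independent of $\rho$ and $h$, and $h$ is small depending on $\rho$.

Let $Y_i^0$ be the stage maps of $k^0$. Subtracting the two systems of stage equations, and using the $C^2$ bound on $k^0$, gives $[Y_i-Y_i^0]\le Ch\max_j[u]\circ Y_j$. The field $v=Tk-k^0$ satisfies
\[
b_1\,v\circ Y_1=\Delta-\sum_{i\ge2}b_i\,u\circ Y_i-\sum_ib_i\,(k^0\circ Y_i-k^0\circ Y_i^0),
\]
and hence
\[
[v]\circ Y_1\le C\Big([\Delta]+\max_{i\ge2}[u]\circ Y_i+h\,[u]\circ Y_1\Big).
\]
Where $\ell\circ Y_1<-3\rho$, the right side vanishes. Elsewhere $W\circ Y_1\ge he^{-5\sqrt\rho/h}$, so $[\Delta]\le h\,W\circ Y_1$ provided $5\sqrt\rho\le\gamma/2$. With \eqref{eq:Wgap} we get $[v]\le C(e^{-g/\sqrt\rho}+2h)W$.

Let $\tau$ be a smooth function of $\ell$ with values in $[0,1]$, equal to $1$ for $\ell\le\rho$ and to $0$ for $\ell\ge2\rho$, with $|\nabla\tau|\le2/\rho$. Fix $\rho$ so small that
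\[
5\sqrt\rho\le\gamma/2,\qquad (1+2/\rho)(C+\theta)e^{-g/\sqrt\rho}\le1/4 .
\]
Then, for small $h$, the map $u\mapsto\tau\,(T(k^0+u)-k^0)$ sends $\mathcal U$ into itself. The fields $k$ and $Tk$ have Lipschitz constants bounded independently of $h$. So Lemma~\ref{lem:basic}(iii) and \eqref{eq:Wgap} show that this map contracts $\sup|u-\tilde u|/W$ by a factor $\theta e^{-g/\sqrt\rho}+O(h)\le1/2$.

Its iterates converge uniformly to an $h$-Lipschitz field $u$, supported in the slab, with $|u|\le W$. By Lemma~\ref{lem:basic}(iii) again, $u$ is a fixed point. For $k=k^0+u$ this means
\begin{equation}\label{eq:half}
G_h(k)(y)=F(y)\qquad\text{whenever }\ell(Y_1(y))<\rho .
\end{equation}

\emph{Step 4: the solution is smooth and Hamiltonian.} On $\{\ell<-3\rho\}$ we have $k=k^0$, so there $k$ is smooth and $\Omega=0$. Suppose both properties hold on $\{\ell<t\}$, and let $t'=\min\{t+gh,\rho\}$. On the open set $\mathcal O=\{\ell\circ Y_1<t'\}$, the stages $Y_2,\dots,Y_s$ lie in $\{\ell<t\}$ by \eqref{eq:gap}. Eliminating $k(Y_1)$ by \eqref{eq:half} gives
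\[
Y_i=y+\frac h{b_1}A_{i1}F(y)+h\sum_{j\ge2}\Big(A_{ij}-\frac{b_j}{b_1}A_{i1}\Big)k(Y_j).
\]
The equations with $i\ge2$ form a smooth system with Jacobian $I+O(h)$. So $Y_2,\dots,Y_s$ are smooth on $\mathcal O$, and then so are $Y_1$ and $k\circ Y_1$. As $Y_1$ is bi-Lipschitz, $k$ is smooth on $\{\ell<t'\}$. On $\mathcal O$, the left side of \eqref{eq:omega} and its terms with $i\ge2$ vanish. Hence $\Omega=0$ on $\{\ell<t'\}$.

After finitely many steps we find $k=J^{-1}\nabla K$ on $\{\ell<\rho\}$, with $K$ smooth and $K(0)=0$. Take $K_h=\chi(2\,\cdot/\rho)K$ and $\mathcal D=\B_{\rho/4}$. The stages of points of $\mathcal D$ stay in $\B_{\rho/2}$, where $K_h=K$, so $K_h$ is a network target on $\mathcal D$. Its Hessian is bounded independently of $h$. Finally, $|k-f_h^N|\le W\le e^{-\sqrt\rho/h}$ on $\mathcal D$.
\end{proof}

\section{Non-existence results}\label{sec:non}
Let $\hat c_i=\sum_j\hat a_{ij}$ be the nodes for the positions, and put
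\[
B(z)=\sum_ib_ie^{\hat c_iz},\qquad E(z)=\int_0^1e^{tz}\,dt=\frac{e^z-1}z .
\]
Both obstructions below come from poles of $E/B$. The zeros of $B$ play a role similar to that of the roots of the second characteristic polynomial in the work of Keller and Du \cite{kd} on discovery with linear multistep methods.

\subsection{Pendulum}
\begin{theorem}\label{thm:pend}
Let $H(p,q)=\frac12p^2-\cos q$. Suppose that a symplectic method satisfies
\begin{equation}\label{eq:res}
B(\ii\omega)=0\qquad\text{for some }\omega\in\R\setminus2\pi\Z .
\end{equation}
Then there is $c>0$ such that, for all small $h$ and all $K$ with $\Lip\nabla K\le ch^{-1/2}$,
\[
\sup_{\R^2}|G_h(J^{-1}\nabla K)-F_h|\ge c .
\]
Condition \eqref{eq:res} holds for the St\"ormer--Verlet method with $\hat c=(0,1)$ and for every Gauss method with $s\ge2$ stages.
\end{theorem}
\begin{proof}
Let $k=J^{-1}\nabla K$ and $M=ch^{-1/2}$, with $h$ so small that $M\ge1$, $h\alpha M\le1/4$ and $\beta\eps\le1/2$. The constants in the $O$-terms depend only on the method and $\omega$. Let $\eta$ be the supremum of $|G_h(k)-F_h|$ on the line $p=\omega/h$. We may assume $\eta\le1$. On this line,
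\[
F_h=\Big(-\int_0^1\sin(q+t\omega)\,dt,\ \frac\omega h\Big)+O(h).
\]
Lemma~\ref{lem:basic}(i) gives $|G_h(k)-k|\le\beta\eps|k|$, so $|k|=O(1/h)$ and $\eps|k|=O(M)$ on the line. By the same lemma, $k(y)$ and all $k(Y_j(y))$ equal $(0,\omega/h)+O(M)$. Therefore
\[
Y_i=(\omega/h,\ q+\hat c_i\omega)+O(hM),
\]
and $\psi(q)=\partial_qK(\omega/h,q)$ is bounded. The first component of $G_h(k)-F_h$ now gives, for all $q\in\R$,
\[
\Big|\sum_ib_i\psi(q+\hat c_i\omega)-\int_0^1\sin(q+t\omega)\,dt\Big|\le\eta+O(hM^2).
\]
Multiply the expression inside the absolute value by $e^{-\ii q}$, average over $[-R,R]$, and let $R\to\infty$. The sum contributes zero, since $\psi$ is bounded and $B(\ii\omega)=0$. The integral contributes $E(\ii\omega)/(2\ii)\ne0$. Thus $\eta\ge\frac12|E(\ii\omega)|-O(c^2)$, which is at least $c$ if $c$ is small.

For the St\"ormer--Verlet method $B(z)=(1+e^z)/2$, and we take $\omega=\pi$.

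For the Gauss method, let $x_1,\dots,x_s\in(-1,1)$ be the zeros of the monic Legendre polynomial $P_s$. By symmetry, $B(2\ii\nu)=e^{\ii\nu}\Gamma(\nu)$ with $\Gamma(\nu)=\sum b_i\cos(\nu x_i)$. As $\Gamma(0)=1$, it suffices to show $\Gamma(3\pi/2)<0$ and $\Gamma(\pi)\ne0$.

For $s=2$ and $s=3$, the function $\Gamma$ equals $\cos(\nu/\sqrt3)$ and $\frac49+\frac59\cos(\nu\sqrt{3/5})$ respectively. At $\nu=3\pi/2$ both cosines are below $-0.87$, so $\Gamma<0$. For $s\ge4$, the Gauss error formula at $\nu=3\pi/2$ gives
\[
\Big|\Gamma(\nu)+\frac2{3\pi}\Big|\le\frac{\nu^{2s}}{(2s)!}\cdot\frac12\int_{-1}^1P_s^2\,dx\le\frac{4(3\pi/4)^{2s}}{(2s)!}<0.1<\frac2{3\pi}.
\]
Here we used that $P_s$ has no larger $L^2$ norm than the monic Chebyshev polynomial, whose maximum is $2^{1-s}$.

For the second claim, let $\varphi(t)=\cos(\pi\sqrt t)$, and let $Q$ be its Hermite interpolant of degree less than $s$ at $x_1^2,\dots,x_s^2$, counted with multiplicity. Since $\prod_i(x^2-x_i^2)=P_s(x)^2$,
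\[
\cos(\pi x)-Q(x^2)=\frac{\varphi^{(s)}(t_x)}{s!}P_s(x)^2,\qquad t_x\in[0,1],\quad |x|\le 1.
\]
On $[0,1]$ the power series of $\varphi^{(s)}$ alternates, and the ratios of the moduli of consecutive terms are at most $\pi^2/(4s+2)<1$. So $\varphi^{(s)}$ has a strict constant sign there, and the right side has non-zero mean over $[-1,1]$. The Gauss rule is exact for $Q(x^2)$, so the mean of the left side is $-\Gamma(\pi)$.
\end{proof}

Call a symplectic method \emph{solvable} if it has the following property: for every $d$ and every smooth $H$ with bounded derivatives of order at least two, there are network targets on $\R^{2d}$ for all small $h$, with $\Lip\nabla K_h$ bounded independently of $h$.

\begin{corollary}\label{cor:int}
In the set of coefficients of $s$-stage symplectic methods, the interior of the set of solvable methods is exactly the set of methods with a dominant weight. The same holds within the symplectic Runge--Kutta methods.
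\end{corollary}
\begin{proof}
Dominance is an open condition, and it implies solvability by Theorem~\ref{thm:global}.

If no weight is dominant, the numbers $|b_i|$ are the side lengths of a closed, possibly degenerate, planar polygon. So $\sum b_ie^{\ii\varphi_i}=0$ for some real $\varphi_i$. For $\omega=(2n+1)\pi$, choose $|e_i|\le\pi/\omega$ with $\omega(\hat c_i+e_i)\equiv\varphi_i$ modulo $2\pi$. Add $(e_i-e_j)b_j$ to both $a_{ij}$ and $\hat a_{ij}$. This preserves \eqref{eq:symp} and changes $\hat c_i$ to $\hat c_i+e_i-\sum_jb_je_j$. The new method satisfies \eqref{eq:res}, so it is not solvable. It tends to the given method as $n\to\infty$.
\end{proof}

The word ``interior'' cannot be dropped. Two midpoint steps of length $h/2$ have weights $1/2,1/2$, and they inherit the midpoint target for the step $h/2$.

\subsection{A family of equilibria}
The targets of the symplectic Euler method and the midpoint rule are analytic when $H$ is \cite{hu}. We now show that this is impossible beyond order two. On $\R^8$ use the complex coordinates
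\[
\lambda=q_1+\ii q_2,\qquad\zeta=q_3+\ii q_4,\qquad\mu=p_1-\ii p_2,\qquad\xi=p_3-\ii p_4 .
\]
Let $H_*$ be a smooth function with compact support that is given on $\B_1$ by
\[
H_*=\re\big(\lambda\zeta\xi+V(\zeta)\big),\qquad V(\zeta)=\sum_{m\ge3}\frac{\zeta^m}{m!}.
\]
On this ball \eqref{eq:ham} reads $\dot\lambda=0$, $\dot\zeta=\lambda\zeta$, $\dot\mu=-\zeta\xi$, $\dot\xi=-\lambda\xi-V'(\zeta)$.

\begin{theorem}\label{thm:smooth}
Consider a symplectic method for which $E/B$ has a pole. This includes every symplectic method of order at least three. There are $C,\delta>0$ such that, for all $h,\rho\in(0,1]$ and all integers $n\ge C/(\rho h)$, the Hamiltonian $H_*$ has no network target $K$ on $\B_\rho$ with $K\in C^n(\B_\rho)$ and $h\alpha\Lip\nabla K\le\delta$.
\end{theorem}
\begin{proof}
\emph{Order three forces a pole.} The order conditions give $\sum b_i\hat c_i=1/2$ and $\sum b_i\hat c_i^2=1/3$, so $Q=E/B=1+O(z^3)$. Suppose $Q$ is entire. As a quotient of entire functions of order at most one, it has order at most one. Its zeros $z_j$ lie in $2\pi\ii\Z\setminus\{0\}$. By Hadamard's theorem,
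\[
Q(z)=e^{az}\prod_j(1-z/z_j)e^{z/z_j},\qquad \log Q(z)=az+\frac{z^2}2\sum_j|z_j|^{-2}+O(z^3).
\]
Thus $a=0$ and there are no zeros, so $zB(z)=e^z-1$. This contradicts the linear independence of the functions $z^je^{cz}$.

\emph{An explicit Taylor polynomial.} Choose $\delta\le1/4$ such that $\eps=\delta/(1-\delta)$ satisfies $3\beta\eps<1$. Define $R_i(z)$ by $R_i=1+z\sum_j\hat a_{ij}R_j$. Let $z(w)=w+O(w^2)$ be the holomorphic solution of $1+z\sum b_iR_i(z)=e^w$, on a disc $|w|<w_0$ where $\alpha|z(w)|\le\delta$. Put
\[
\sigma_m(w)=\sum_ib_iR_i(z(w))^m,\qquad\text{so that }\sigma_m(0)=1 .
\]
Let $n\ge3$, and let $y_0$ be the equilibrium $\lambda=\lambda_0$, $\zeta=\mu=\xi=0$. We assume $|\lambda_0|<\rho$, $|h\lambda_0|<w_0$ and $\sigma_m(h\lambda_0)\ne0$ for $3\le m\le n$. Near $y_0$ define
\[
K_*=\re\Big(\frac{z(h\lambda)}h\,\zeta\xi+\sum_{m=3}^n\frac{E(mh\lambda)}{\sigma_m(h\lambda)}\frac{\zeta^m}{m!}\Big),\qquad k_*=J^{-1}\nabla K_*,
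\]
and take the solution $Y_i^*$ of the stage equations that lies near $y_0$. Its position stages are $Q_i=(\lambda,R_i(z(h\lambda))\zeta)$. The new position is $\bar q=(\lambda,e^{h\lambda}\zeta)$, as for the exact flow.

The function $K_*$ has the form $p\cdot g(q)+W(q)$. Let $P_i$ be the momentum stages and $\kappa_i=-g'(Q_i)^TP_i-\nabla W(Q_i)$. Expanding the product and using \eqref{eq:symp}, as in Lemma~\ref{lem:basic}(iv), gives
\begin{align*}
\bar p\cdot d\bar q-p\cdot dq&=h\sum_ib_i\big(\kappa_i\cdot dQ_i+P_i\cdot g'(Q_i)\,dQ_i\big)\\
&=-h\,d\sum_ib_iW(Q_i)=-h\,d\re\sum_{m=3}^nE(mh\lambda)\frac{\zeta^m}{m!}.
\end{align*}
For the exact flow of $H_*$, the same one-form equals $-d\re\int_0^hV(e^{t\lambda}\zeta)\,dt$. This is the last expression with $n=\infty$. Since $q\mapsto\bar q$ is a local diffeomorphism, the one-form determines $\bar p$, and hence
\begin{equation}\label{eq:jet}
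G_h(k_*)-F_h=O(|x|^n),\qquad x=y-y_0 .
\end{equation}

\emph{Any target has this Taylor polynomial.} Suppose $K$ is a target as in the statement, and let $k=J^{-1}\nabla K$. Since $G_h(k)(y_0)=0$, Lemma~\ref{lem:basic}(i) gives $|k(y_0)|\le\beta\eps|k(y_0)|$. So $k(y_0)=0$ and $Y_i(y_0)=y_0$.

The linear fields $D=k'(y_0)$ and $D_*=k_*'(y_0)$ have norm at most $\delta/(h\alpha)$. Differentiating at $y_0$ shows $G_h(D)=G_h(D_*)$. Parts (i) and (ii) of Lemma~\ref{lem:basic} give
\[
\|D-D_*\|\le\big(\beta\eps+\beta\eps(1+\eps)\big)\|D-D_*\|,
\]
so $D=D_*$. Note that $hD$ and $M_i=Y_i'(y_0)$ depend only on $w=h\lambda_0$.

Now let $2\le m\le n-1$, and suppose $k-k_*=u(x)+o(|x|^m)$ with $u$ a homogeneous polynomial field of degree $m$. By the stage equations, the differences $\Delta_i=k(Y_i)-k_*(Y_i^*)$ satisfy
\[
\Delta_i=u(M_ix)+h\,(D+o(1))\sum_jA_{ij}\Delta_j+o(|x|^m).
\]
By \eqref{eq:jet}, $\sum b_i\Delta_i=o(|x|^m)$. Hence $\mathcal L_m(w)u=0$, where $\mathcal L_m(w)u=\sum b_iu_i$ and the $u_i$ are the unique solution of
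\[
u_i=u\circ M_i+hD\sum_jA_{ij}u_j .
\]
The operator $\mathcal L_m(w)$ acts on the finite-dimensional space of homogeneous fields of degree $m$. It is real analytic on the disc $|w|<w_0$, and it is the identity at $w=0$. It is therefore invertible on an open dense subset of the disc.

By induction on $m$, for a dense set of $\lambda_0$ we have $k-k_*=o(|x|^{n-1})$. For these $\lambda_0$, the $n$-th Wirtinger derivative of $K$ is
\[
\partial_\zeta^nK(y_0)=\frac{E(nw)}{2\sigma_n(w)}.
\]
The left side is continuous in $\lambda_0$. So the meromorphic function $E(nw)/\sigma_n(w)$ has no pole in $|w|<\min\{\rho h,w_0\}$.

\emph{Contradiction.} Since $R_i(z(w))=1+\hat c_iw+O(w^2)$, we have $\sigma_n(t/n)\to B(t)$ locally uniformly in $t\in\mathbb C$. Let $t_0\ne0$ be a pole of $E/B$. In a small disc about $t_0$, the function $B$ has more zeros than $E$, counted with multiplicity. By Hurwitz's theorem, so does $\sigma_n(\cdot/n)$ for all $n\ge n_0$. Thus $E(nw)/\sigma_n(w)$ has a pole with $|w|<2|t_0|/n$. This is a contradiction when $n\ge C/(\rho h)$ with $C=\max\{3,\,n_0,\,2|t_0|,\,2|t_0|/w_0\}$.
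\end{proof}

For a method of order at least three with a dominant weight, Theorems~\ref{thm:global} and~\ref{thm:smooth} show that the target of $H_*$ has between $c/h$ and $C/h$ continuous derivatives for small $h$. Letting $\rho\to0$ shows that no neighbourhood of the origin carries a $C^\infty$ target with $h\alpha\Lip\nabla K\le\delta$. So equilibria must be excluded in Theorem~\ref{thm:local}.

\section{Conclusion}
For symplectic methods with a dominant weight, the formal inverse modified Hamiltonian is the asymptotic expansion of an exact global network target, and such methods exist at every order. For analytic systems, a much larger class of methods has smooth local targets away from equilibria. Beyond order two, a number of derivatives proportional to $1/h$ is the most that can be guaranteed, and methods with a dominant weight attain it.

Two questions are left open. Corollary~\ref{cor:int} does not list the solvable methods without a dominant weight. Also, the obstruction in Theorem~\ref{thm:pend} occurs at momenta of size $1/h$, so it does not decide whether Gauss methods have targets of fixed finite smoothness on an arbitrary compact set.

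\end{document}
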